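# Structural Controllability of Undirected Consensus Networks with Few Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A connected consensus network is structurally controllable from any one node when each edge has its own parameter. This paper asks how few parameters suffice when edges may share them. For a connected undirected network of maximum degree $\Delta$, it is shown that $O(\Delta)$ parameters suffice, however many nodes there are, and that this order cannot be improved. Generic values are not essential either. Given any $C\Delta^3$ distinct positive numbers, with $C$ an absolute constant, the network can be made controllable by placing these numbers on a spanning tree and zero on the other edges. Both statements fail for directed networks. The proof is by counting and does not give an efficient construction.

## I. Introduction

Lin's theory of structural controllability [1] gives every link of a network its own parameter. Corfmat and Morse [2] allowed a parameter to occupy several entries in a rank-one manner, and Anderson and Hong [3] gave algebraic conditions without the rank restriction. Liu and Morse [4] obtained a graphical test for binary rank-one parameterizations, in which links that share a parameter share a color. All of these results take the pattern of dependence as given. They do not say how much dependence a network can bear.

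The question matters because large networks are assembled from a few kinds of parts. Consider $n$ grounded unit capacitors joined by resistors and driven by one current source. If the circuit is connected, almost every choice of resistances makes it controllable, but almost every choice also uses a different resistor on every edge. Can a fixed stock of resistor values serve circuits of every size?

The determinant of the controllability matrix has degree $n(n-1)/2$ in the conductances, so the usual argument for avoiding its zeros needs a stock that grows with $n$. Equal weights often fail, because of symmetries and equitable partitions [5], [6]. With a few small exceptions, $\Delta$ edge colors can break all symmetries of a connected graph of maximum degree $\Delta$ [7], but this does not ensure controllability. For instance, the path on six vertices with equal weights has the Laplacian eigenvector $(1,0,-1,-1,0,1)$. It is therefore uncontrollable from its second vertex, although no nontrivial automorphism fixes that vertex.

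The closest results on finitely many weights concern other settings. Sundaram and Hadjicostis [8] construct controllable systems over finite fields, whose size for general trees grows with $n$. O'Rourke and Touri [9] prove controllability of dense random graphs. Imbrie [10] separates the eigenvalues of lattice operators with equally spaced discrete disorder and weak coupling. No bound independent of $n$ appears to be known for prescribed consensus networks of bounded degree.

### A. Linear Parameterization

Let $\mathbb G$ be a simple undirected graph on $n$ vertices, one of which is the *leader*. For an edge $e=\{i,j\}$, let $g_e$ be the difference of the $i$th and $j$th unit vectors. The *consensus network* with weights $w_e$ is

$$\dot x=-L(w)x+bu,\qquad L(w)=\sum_e w_e\,g_eg_e^{\top},\tag{1}$$

where $b$ is the unit vector of the leader. This is the circuit above, with conductances $w_e$.

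### B. Colorings and Lists

A *coloring* assigns to each edge one of $q$ colors, and adjacent edges may have the same color. Giving weight $p_k$ to all edges of color $k$ produces a matrix pair that is linear in $p=(p_1,\dots,p_q)$. The coloring is *structurally controllable* if this pair is controllable for some $p\in\mathbb R^q$. It is then controllable for almost all $p$, and in particular for some positive $p$. The coefficient of $p_k$ may have large rank, so the tests of [2] and [4] do not apply.

A more demanding requirement prescribes the values in advance. A *list* for an edge $e$ is a finite set $S_e$ of positive numbers from which $w_e$ is to be taken.

### C. Problem Formulation and Organization

The problem is to bound the number of colors, and the size of the lists, needed to make (1) controllable. Section II collects definitions. Section III states the results and Section IV proves them.

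## II. Preliminaries

### A. Graphical Concepts

The *star number* of a graph is the largest number of pairwise nonadjacent neighbors of a vertex. It is at most the maximum degree.

The number of vertices of a rooted tree $T$ is written $|T|$. Deleting an edge $e$ at the root leaves a tree $R$ with the same root and a tree $U$ rooted at the other end of $e$. The triple $(R,e,U)$ is a *splitting* of $T$.

### B. Algebraic Concepts

Let $T$ have positive weights, Laplacian $L$ and root $o$. Its *admittance* is the rational function

$$Y_T(s)=1\big/\big[(sI+L)^{-1}\big]_{oo}.$$

A single vertex has admittance $s$. For a splitting $(R,e,U)$, a Schur complement gives the series-parallel rule

$$Y_T=Y_R+Z_e,\qquad Z_e=\frac{w_eY_U}{w_e+Y_U}.\tag{2}$$

The same formula defines $Z_e$ for every edge $e$, with $U$ the subtree below $e$. If $v$ is the root of $U$ and $L'$ is the principal submatrix of $L$ on $U$, then $Z_e=w_e-w_e^2[(sI+L')^{-1}]_{vv}$. The matrix $L'$ is positive definite. Hence $Z_e$ is finite at infinity and has at most $|U|$ poles, all real and negative.

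A weighting is *good* if $Z_e$ and $Z_{e'}$ have no common pole whenever $e$ and $e'$ join a vertex to two different children. For any splitting, a weighting of $T$ is good exactly when it is good on $R$ and on $U$, and $Y_R$ and $Z_e$ have no common pole. The following fact is classical; compare [11], [12].

**Lemma 1.** *A tree with a good weighting is controllable from its root.*

**Proof of Lemma 1:** The rational functions $Z_e$ and $Y_U$ have the same degree, and degrees add when poles are disjoint. By (2) and induction, $Y_T$ has degree $|T|$. Thus $(-L,b,b^\top)$ is a minimal realization of $1/Y_T$. ∎

The proofs use one outside result, a form of the Szemerédi–Trotter theorem. It follows by applying [13] to each branch of the hyperbola.

**Proposition 1** [13]. *There is an absolute constant $c_0$ such that $P$ points of the real plane and $Q$ distinct translates of a hyperbola $xy=c$, $c\ne0$, have at most $c_0\big((PQ)^{2/3}+P+Q\big)$ incidences.*

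## III. Main Result

The case of independent parameters is known.

**Proposition 2** [14]. *The coloring in which all edges have different colors is structurally controllable if and only if $\mathbb G$ is connected.*

The main result says that the same condition suffices with a number of parameters that does not depend on $n$.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $\Delta\ge2$, and let $\mathbb G$ be an undirected graph with star number at most $\Delta$ and any choice of leader. The following statements are equivalent.*

*(i) $\mathbb G$ is connected.*

*(ii) Some coloring of $\mathbb G$ with at most $C\Delta$ colors is structurally controllable.*

*(iii) For every assignment of lists with at least $C\Delta^3$ elements each, there are weights $w_e\in S_e\cup\{0\}$ for which (1) is controllable.*

In (iii), zero is used only outside a spanning tree. Theorem 1 follows from a stronger statement about trees.

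**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $T$ be a rooted tree in which every vertex has at most $\Delta$ children, where $\Delta\ge2$, and let every edge have a list of size $K$. Suppose that either*

*(a) $K\ge C\Delta^3$, or*

*(b) $K\ge C\Delta$ and all lists equal one set $S$ that is algebraically independent over $\mathbb Q$.*

*Then at least $(0.99K)^{|T|-1}$ of the weightings from the lists make $T$ controllable from its root.*

The order of the bound in Theorem 1(ii) is optimal, and the edges must be undirected.

**Proposition 3.** *(i) If $k$ vertices of degree one, none of them the leader, have a common neighbor, then every controllable weighting takes at least $k$ different values.*

*(ii) Direct a complete binary tree on $n\ge3$ vertices away from its root $o$. Let $\dot x_o=u$, and let $\dot x_v=w_v(x_{v'}-x_v)$ whenever $v'$ is the parent of $v$. Then every controllable weighting takes at least $(n+1)/2$ different values.*

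These bounds characterize, among classes closed under vertex deletion, those that need only boundedly many parameters.

**Corollary 1.** *Let $\mathcal C$ be a class of undirected graphs closed under vertex deletion. Let $\psi$ be the supremum of their star numbers. Let $q$ be the supremum, over connected members of $\mathcal C$ and all leaders, of the least number of colors in a structurally controllable coloring. Then*

$$\psi\le q\le C\max\{\psi,2\}.$$

*In particular, $q$ is finite if and only if $\mathcal C$ omits some star.*

For example, place agents in the plane and join those within a fixed distance of each other. The star number is at most five. An absolute number of parameters therefore suffices for all connected networks of this kind, whatever their size or degree.

## IV. Analysis

A subtree with $n$ vertices has up to $n$ poles, and its siblings must avoid all of them. The plan is to choose a good weighting at random and to show that a given number is a pole with probability much less than $1/n$, up to an error that is small in a square-summable sense. Lemma 2 supplies this decay along long paths, and Lemma 3 supplies it where the tree branches. The counting induction that combines them follows a method of Rosenfeld [15].

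Throughout, $a\lesssim b$ means that $a$ is at most $b$ times an absolute constant that does not depend on $C$.

### A. Two Estimates for Linear Fractional Maps

Let $\mathbb P=\mathbb R\cup\{\infty\}$. For a real function $f$ on $\mathbb P$, put $\|f\|^2=\sum_yf(y)^2$. A *law* is a finitely supported nonnegative function of total mass at most one. An invertible real linear fractional map $M$ acts isometrically by $f\mapsto f\circ M^{-1}$. Define

$$\tau_t(y)=y+t,\qquad \gamma_\rho(y)=\frac{y}{1+\rho y},\qquad \Lambda_S=\frac1{|S|}\sum_{w\in S}\gamma_{1/w},$$

where the last expression is an average of operators. Note that $\gamma_\rho\gamma_{\rho'}=\gamma_{\rho+\rho'}$ and $Z_e=\gamma_{1/w_e}(Y_U)$.

The next lemma is an instance of uniform nonamenability, which Breuillard [16] proved in far greater generality. The direct proof below uses Tits' device of changing the absolute value [17].

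**Lemma 2.** *If $|S|,|S'|\ge2$ and $t\neq0$, then $\|\Lambda_S\tau_t\Lambda_{S'}\|\le\theta_0$, where $\theta_0^2=6400/6401$.*

**Proof of Lemma 2:** First let $\varphi_1=\tau_1$ and $\varphi_2=\gamma_\zeta$ with $\zeta\ne0$. The claim is that every unit vector $g$ satisfies

$$\kappa:=\max_i\|\varphi_ig-g\|\ge1/40.\tag{3}$$

If $4\zeta$ is an algebraic integer, one of its conjugates has modulus at least one. A suitable field embedding $\mathbb R\to\mathbb C$ then gives an absolute value with $|4\zeta|_v\ge1$. In this case put $k=5$. Otherwise $\mathbb Q(\zeta)$ has a non-archimedean absolute value with $|4\zeta|_v>1$. Extend it to $\mathbb R$ and put $k=1$.

Partition $\mathbb P$ into

$$D_1=\{y:|y|_v<|2|_v\},\qquad D_2=\{y:|1/y|_v\le1/|2|_v\}.$$

In the coordinate $1/y$, the map $\varphi_2$ is translation by $\zeta$. For each $i$, the three sets $\varphi_i^{-k}D_i$, $D_i$, $\varphi_i^kD_i$ are disjoint. In the archimedean case this holds because $5>4$ and $|5\zeta|_v>1$. In the other case it holds because $|1|_v\ge|2|_v$ and $|\zeta|_v\ge|2\zeta|_v>1/|2|_v$.

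Put $m(D)=\sum_{y\in D}g(y)^2$. Since $\|\varphi_i^{\pm k}g-g\|\le5\kappa$, one has $m(\varphi_i^{\pm k}D_i)\ge m(D_i)-10\kappa$. Hence $3m(D_i)\le1+20\kappa$. Adding over $i$ proves (3).

Now let $\|f\|=1$, $g=\Lambda_{S'}f$ and $\|\Lambda_S\tau_tg\|^2=1-\eta$. Then $1-\eta\le\|g\|^2\le1$, and

$$\frac1{|S'|^2}\sum_{w,w'\in S'}\|\gamma_{1/w}f-\gamma_{1/w'}f\|^2=2\big(\|f\|^2-\|g\|^2\big)\le2\eta .$$

So $\|\gamma_af-f\|^2\le4\eta$ for some $a\ne0$. As $\gamma_a$ commutes with $\Lambda_{S'}$, also $\|\gamma_ag-g\|^2\le4\eta$. The same identity for $S$ and $\tau_tg$ gives $\|\tau_{-t}\gamma_{a'}\tau_tg-g\|^2\le4\eta$ for some $a'\ne0$.

The maps $\gamma_a$ and $\tau_{-t}\gamma_{a'}\tau_t$ are parabolic, with the distinct fixed points $0$ and $-t$. A change of coordinate turns them into $\varphi_1$ and $\varphi_2$. By (3), $4\eta\ge(1-\eta)/1600$, that is, $\eta\ge1/6401$. ∎

The second estimate adapts the use of incidences by Elekes, Nathanson and Ruzsa [18]. The symbol $*$ denotes additive convolution, with any mass at $\infty$ discarded first.

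**Lemma 3.** *Let $f_1,f_2,f_3$ be laws on $\mathbb R$, and let $M(\infty)\ne\infty$. Then*

$$\|f_1*M(f_2*f_3)\|\lesssim\big(\|f_1\|\,\|f_2\|\,\|f_3\|\big)^{1/2}.$$

**Proof of Lemma 3:** Write $M(x)=a+c/(x-a')$ with $c\neq0$. For finite sets $X_0,\dots,X_3\subset\mathbb R$, let $I$ count the solutions of

$$(x_0-x_1-a)(x_2+x_3-a')=c,\qquad x_i\in X_i .$$

These are incidences between $P=|X_0||X_2|$ points and $Q=|X_1||X_3|$ translates of a hyperbola. Any three of the $x_i$ determine the fourth, so $I\le\min\{Q\sqrt P,P\sqrt Q\}$. This is at most $(PQ)^{2/3}$ if $P\ge Q^2$ or $Q\ge P^2$. Otherwise $P,Q\le(PQ)^{2/3}$, and Proposition 1 applies. In all cases $I\lesssim\prod_i|X_i|^{2/3}$.

Assume that no $f_i$ is zero. The set $\{f_i>z\}$ has at most $\min\{1/z,\|f_i\|^2/z^2\}$ elements, so

$$\int_0^\infty|\{f_i>z\}|^{2/3}\,dz\le6\|f_i\|^{2/3}.$$

Put $g=f_1*M(f_2*f_3)$ and $B=\prod_i\|f_i\|\le1$. Writing each $f_i$ as the integral of the indicators of these sets gives $\sum_{y\in X_0}g(y)\lesssim(B|X_0|)^{2/3}$. The $k$th largest value of $g$ is therefore $\lesssim B^{2/3}k^{-1/3}$, and it is also at most $1/k$. Using the first bound for $k\le1/B$ and the second for $k>1/B$ yields $\|g\|^2\lesssim B$. ∎

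### B. Proof of Theorem 2

Define $\theta\in(0,1)$ by $\theta^2=(1+\theta_0)/2$, and let $\lambda=\theta^{-1/9}$, so that $1<\lambda<1.01$. Let $h$ be the least integer with

$$\lambda^h\theta^{h-1}\le\frac1{4\Delta}.\tag{4}$$

The left side is $\lambda^{9-8h}$. Hence $\lambda^h\lesssim\Delta^{1/8}$, $h\lesssim\log\Delta$ and $h\lambda^h\lesssim\Delta^{1/4}$. Put

$$N=104\,\Delta\max\{h,\Delta\}\lesssim\Delta^2,\qquad \sigma^2=\frac{\lambda-1}{\lambda^2\Delta}.$$

Let $\xi=2K^{-1/2}$ under hypothesis (a). Let $\xi=c_1K^{-3}$ under hypothesis (b), where $c_1^2=\lambda^{12}\binom{12}{6}172^6$. In both cases

$$\varepsilon=\max\{\Delta/K,\ \xi\Delta^{3/2},\ \xi\Delta^3K^{-1/2}\}$$

tends to zero as $C\to\infty$, uniformly in $\Delta$ and $K$. Take $C$ so large that $\varepsilon$ is below the finitely many absolute constants required in what follows.

Give each tree a uniformly random good weighting from its lists. For $s<0$ define

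$$\mu_T(y)=\Pr[Y_T(s)=y]\quad(y\in\mathbb R),\qquad \beta_T=\|\mu_T\|,\qquad r_T=\Pr[Y_T(s)=\infty].$$

The dependence on $s$ is suppressed. For a function $d$ of $s$, put $\|d\|_*^2=\sum_{s<0}d(s)^2$.

**Lemma 4.** *Every tree $T$ as in Theorem 2 has a good weighting and the following properties.*

*(P1) For each splitting $(R,e,U)$, independent uniform choices of $w_e\in S_e$ and of good weightings of $R$ and $U$ give a good weighting of $T$ with probability at least $1/\lambda$.*

*(P2) $\|r_T\|_*\le\lambda\Delta\sigma$.*

*(P3) For all $s<0$, $\mu_T(0)\le4/K$. If $|T|\ge2$, then also $\beta_T\le2K^{-1/2}$.*

*(P4) If $|T|\ge13$, there is a function $d_T\ge0$ of $s$ with*

$$\beta_T\le\xi\min\{1,N/|T|\}+d_T,\qquad\|d_T\|_*\le\tfrac12\sigma\sqrt K .$$

**Proof of Lemma 4:** The statement is clear for one vertex, where $Y_T(s)=s\ne0$. Let $|T|\ge2$, and assume the statement for all smaller trees.

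*Step 1: Properties (P1) and (P2).* Fix a splitting and make the independent choices in (P1). Let $\pi_e(s)$ be the probability that $s$ is a pole of $Z_e$. Then

$$\pi_e=\frac1K\sum_{w\in S_e}\mu_U(-w)\le\min\{K^{-1},K^{-1/2}\beta_U\},\qquad\sum_s\pi_e(s)\le|U| .$$

If $|U|\le12$, then $\|\pi_e\|_*^2\le12/K\le\sigma^2$. Otherwise (P4) gives $\pi_e\le\pi'+K^{-1/2}d_U$, where $\pi'=\min\{\pi_e,\,K^{-1/2}\xi N/|U|\}$. Here $\|\pi'\|_*^2\le\xi NK^{-1/2}\lesssim\varepsilon\sigma^2$. Thus $\|\pi_e\|_*\le\sigma$ in both cases.

The probability that $Y_R$ and $Z_e$ share a pole is at most

$$\sum_sr_R(s)\pi_e(s)\le\lambda\Delta\sigma^2=1-1/\lambda .$$

This proves (P1) and the existence of good weightings.

The uniform good weighting of $T$ is the independent choice conditioned on being good. The probability of any event is therefore at most $\lambda$ times its probability under the independent choice. This comparison will be used repeatedly. It gives $r_T\le\lambda\sum_e\pi_e$, summed over the edges at the root, and (P2) follows.

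*Step 2: Property (P3).* Under the independent choice, the law of $Z_e(s)$ is $\nu=\Lambda_{S_e}(\mu_U+r_U\delta_\infty)$, where $\delta_\infty$ is the unit mass at $\infty$. For a good weighting, $Y_T(s)$ is finite only if both terms in (2) are finite. Hence, pointwise,

$$\mu_T\le\lambda\,\mu_R*\nu .\tag{5}$$

Given $Y_U(s)$, at most one $w_e$ produces a prescribed nonzero value of $Z_e(s)$. So $\nu(y)\le1/K$ for $y\ne0$, while $\nu(0)=\mu_U(0)\le4/K$. It follows that $\|\nu\|^2\le2/K$ and $\beta_T\le2K^{-1/2}$.

If $|R|=1$, then $\mu_T(0)\le\lambda\nu(-s)\le\lambda/K$. Otherwise $\mu_T(0)\le\lambda\beta_R\|\nu\|\le4/K$ by the Cauchy–Schwarz inequality.

*Step 3: Iteration along a path.* A path descending from the root defines trees $T_0=T,T_1,T_2,\dots$ and splittings $(R_j,e_j,T_{j+1})$ of $T_j$. Put

$$\Phi_jf=\mu_{R_j}*\Lambda_{S_{e_j}}f .$$

This operator has a nonnegative kernel, bounded by that of $\sum_t\mu_{R_j}(t)\,\tau_t\Lambda_{S_{e_j}}$. Lemma 2 and (P3) therefore give

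$$\|\Phi_j\|\le1,\qquad\|\Phi_j\delta_\infty\|\le K^{-1/2},\qquad\|\Phi_j\Phi_{j+1}\|\le\theta_0+4/K\le\theta^2 .$$

A product of $k$ consecutive operators thus has norm at most $\theta^{k-1}$.

Consider the event that $j\ge1$ is the first index with $Y_{T_j}(s)=\infty$. Applying the comparison behind (5) at each level shows that the law of $Y_T(s)$, restricted to this event, is at most

$$\lambda^jr_{T_j}\,\Phi_0\cdots\Phi_{j-1}\delta_\infty .\tag{6}$$

On the event that $Y_{T_0}(s),\dots,Y_{T_k}(s)$ are all finite, it is at most $\lambda^k\Phi_0\cdots\Phi_{k-1}\mu_{T_k}$. Consequently

$$\beta_T\le\lambda^k\|\Phi_0\cdots\Phi_{k-1}\mu_{T_k}\|+d_0,\qquad d_0=K^{-1/2}\sum_{j=1}^k\lambda^j\theta^{j-2}r_{T_j}.\tag{7}$$

Since $\lambda\theta<1$, property (P2) gives $\|d_0\|_*\lesssim K^{-1/2}\Delta\sigma\le\varepsilon\sigma\sqrt K$. Thus $\|d_0\|_*\le\frac14\sigma\sqrt K$.

*Step 4: Property (P4) when $13\le|T|\le N$.* Under (a), this follows from (P3) with $d_T=0$. Assume (b).

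Choose a connected subtree $\Gamma$ that contains the root and has 12 edges. For a vertex $v$ of $\Gamma$, let $y_v$ be the value at $s$ of the admittance of the full subtree of $T$ rooted at $v$. For a non-root vertex $v$, let $w_v$ be the weight of the edge above it.

Suppose that $Y_T(s)$ is finite but some $y_v$ is infinite. Then such a $v$ can be chosen with finite values at all its proper ancestors. By (6), this part of $\mu_T$ has norm at most $\lambda^{12}K^{-1/2}$ times the sum of the functions $r$ of the 12 subtrees concerned. Call this bound $d_T$. By (P2), $\|d_T\|_*\lesssim\varepsilon\sigma\sqrt K$.

A law whose values are at most $\xi^2$ has norm at most $\xi$. It therefore remains to prove, for each real $y$, that

$$\Pr[\text{all }y_v\text{ are finite and }Y_T(s)=y]\le\xi^2 .\tag{8}$$

Deleting the edges of $\Gamma$ leaves one tree rooted at each vertex $v$ of $\Gamma$. Let $t_v$ be its admittance at $s$. After 12 splittings, which cost a factor $\lambda^{12}$, the weightings of these 13 trees and the weights $w_v$ may be taken uniform and independent. On the event in (8), all $t_v$ are finite, and

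$$y_v=t_v+\sum_{v'}\frac{w_{v'}y_{v'}}{w_{v'}+y_{v'}},\tag{9}$$

where $v'$ runs over the children of $v$ in $\Gamma$ and no denominator vanishes.

Fix the $t_v$, and let $\mathbb F$ be the field generated over $\mathbb Q$ by them and by $y$. Its transcendence degree is at most 14. So the size of any subset of $S$ exceeds its transcendence degree over $\mathbb F$ by at most 14. Let $S_0$ be the union of those minimal algebraically dependent subsets of $S$ over $\mathbb F$ that have at most 12 elements. Form this union one set at a time. Each set that contributes a new element raises the excess by at least one. Hence $|S_0|\le12\cdot14=168$.

Suppose that the event in (8) occurs and that $w_v=\omega\notin S_0$. Then $\omega$ is transcendental over the field generated by $\mathbb F$ and the other values used on $\Gamma$. Replace $\omega$ by a variable on all edges of $\Gamma$ that carry it. The value at the root given by (9) becomes a rational function over that field. It equals $y$ at $\omega$, so it is constant. On the other hand,

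$$\frac{\partial}{\partial z}\frac{wz}{w+z}=\frac{w^2}{(w+z)^2}>0,\qquad\frac{\partial}{\partial w}\frac{wz}{w+z}=\frac{z^2}{(w+z)^2}.$$

By the chain rule, the derivative of this function at $\omega$ is a combination, with positive coefficients, of the numbers $y_{v'}^2$ for which $w_{v'}=\omega$. Therefore

$$w_v\notin S_0\ \Longrightarrow\ y_v=0 .\tag{10}$$

Call a non-root vertex $v$ of $\Gamma$ *marked* if $t_v=0$ or $w_v\in S_0$. An unmarked vertex has $y_v=0\ne t_v$. By (9) it has a child $v'$ in $\Gamma$ with $y_{v'}\ne0$, and by (10) that child is marked. So at least six of the 12 non-root vertices are marked.

Given all the $t_v$, the events $w_v\in S_0$ are independent, each with probability at most $168/K$. The events $t_v=0$ are independent, each with probability at most $4/K$. Six specified vertices are thus all marked with probability at most $(172/K)^6$. This proves (8).

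*Step 5: Property (P4) when $n=|T|>N$.* Descend from the root, always entering a largest subtree. Call level $j$ *thick* if $|R_j|\ge|T_j|/(2h)$. Stop after the second thick level or after $h$ levels, whichever comes first.

At a level that is not thick, $|T_{j+1}|\ge(1-\frac1{2h})|T_j|$. All such levels together reduce the size by a factor of at most two. At a thick level, $|T_{j+1}|\ge(|T_j|-1)/\Delta\ge|T_j|/(2\Delta)$. Until a second thick level has been passed, $|T_j|\ge n/(4\Delta)\ge13$, so the descent is well defined.

*Case 1: at most one level is thick.* Apply (7) with $k=h$. By (4) and (P4) for $T_h$,

$$\beta_T\le\frac{\beta_{T_h}}{4\Delta}+d_0\le\frac{\xi N}n+\frac{d_{T_h}}{4\Delta}+d_0 .$$

The last two terms form an admissible $d_T$.

*Case 2: levels $i<j<h$ are thick.* The trees $R_i$, $R_j$ and $T_{j+1}$ have at least $n/(4h)$, $n/(8h\Delta)$ and $n/(8\Delta^2)$ vertices, respectively. Each of these numbers is at least 13. Let $\beta_1,\beta_2,\beta_3$ be the corresponding functions $\beta$, and let $d$ be the sum of their three error terms in (P4). Then

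$$\beta_1\le4h\frac{\xi N}n+d,\qquad\beta_2\le8h\Delta\frac{\xi N}n+d,\qquad\max_l\beta_l\le\xi+d .\tag{11}$$

Apply (7) with $k=j+1$. Let $f$ be the restriction of $\Lambda_{S_{e_j}}\mu_{T_{j+1}}$ to $\mathbb R$, so that $\|f\|\le\beta_3$. Then

$$\Phi_i\cdots\Phi_j\,\mu_{T_{j+1}}=\mu_{R_i}*\Psi(\mu_{R_j}*f),\qquad\Psi=\Lambda_{S_{e_i}}\Phi_{i+1}\cdots\Phi_{j-1}.$$

The kernel of $\Psi$ is bounded by a combination, of total weight at most one, of linear fractional maps $\gamma_{1/w}M'$ in which $w$ is uniform on $S_{e_i}$. For each $M'$, at most one $w$ makes this map fix $\infty$. Maps that fix $\infty$ therefore contribute at most $\beta_1/K$ to the norm, and Lemma 3 applies to all the others. Hence

$$\beta_T-d_0\lesssim\lambda^h\big(\sqrt{\beta_1\beta_2\beta_3}+\beta_1/K\big).\tag{12}$$

Fix $s$. If $\max_l\beta_l\le2\xi$, then (11) gives

$$\sqrt{\beta_1\beta_2\beta_3}\le\sqrt{2\xi}\;\frac{\Delta^{1/2}\beta_1+\Delta^{-1/2}\beta_2}2\le\sqrt{2\xi\Delta}\,\Big(6h\frac{\xi N}n+d\Big).$$

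Otherwise (11) gives $\max_l\beta_l\le2d$, and then (P3) gives $\sqrt{\beta_1\beta_2\beta_3}\le3K^{-1/4}d$. In either event, (12) and $h\lambda^h\lesssim\Delta^{1/4}$ imply

$$\beta_T-d_0\lesssim\Delta^{1/4}\big(\sqrt{\xi\Delta}+K^{-1/4}\big)\Big(\frac{\xi N}n+d\Big)\le\big(\varepsilon^{1/2}+\varepsilon^{1/4}\big)\Big(\frac{\xi N}n+d\Big).$$

Since $\varepsilon$ is small, $\beta_T\le\xi N/n+d/6+d_0$. Both $d/6$ and $d_0$ have norm at most $\frac14\sigma\sqrt K$, so their sum is an admissible $d_T$. The induction is complete. ∎

**Proof of Theorem 2:** By (P1) and induction, $T$ has at least $(K/\lambda)^{|T|-1}\ge(0.99K)^{|T|-1}$ good weightings. Each is controllable by Lemma 1. ∎

### C. Proof of Theorem 1 and of the Lower Bounds

**Proof of Theorem 1:** A component without the leader is unaffected by the input, so each of (ii) and (iii) implies (i).

Suppose that $\mathbb G$ is connected, and let $T$ be a depth-first search tree rooted at the leader. The children of a vertex in such a tree are pairwise nonadjacent in $\mathbb G$, so there are at most $\Delta$ of them. Give weight zero to the edges outside $T$. Theorem 2(a) then proves (iii).

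For (ii), apply Theorem 2(b) to a set of $K=\lceil C\Delta\rceil$ algebraically independent positive numbers, and color the edges of $\mathbb G$ by their weights. This coloring has at most $K+1$ colors and a controllable realization. Enlarging $C$ gives the stated bound. ∎

**Proof of Proposition 3:** (i) Suppose that the edges at two such vertices have the same weight. The difference of the two unit vectors is then an eigenvector of $L(w)$ orthogonal to $b$, so (1) is uncontrollable.

(ii) Write the system as $\dot x=Ax+bu$. If two leaves have the same weight $\omega$, two columns of $A+\omega I$ vanish, and $[A+\omega I\ \ b]$ has rank less than $n$. The $(n+1)/2$ leaves must therefore have different weights. ∎

**Proof of Corollary 1:** The upper bound is Theorem 1. If a member of $\mathcal C$ has star number $k$, then $\mathcal C$ contains the star with $k$ leaves. With the leader at its center, this star needs $k$ colors by Proposition 3(i). ∎

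## V. Conclusion

Independent weights are far more than an undirected consensus network needs for controllability. In the worst case, the number of parameters required is proportional to the star number and does not depend on the number of nodes. A cubic number of arbitrarily prescribed positive values also suffices on a spanning tree.

The constant $C$ obtained here is very large, and the results say nothing about the energy needed for control. The following problems remain open:

1. Construct the weights in polynomial time.
2. Decide whether arbitrary lists of size $O(\Delta)$ suffice for trees.
3. Remove the zero weight from Theorem 1(iii) for graphs with cycles.
4. Obtain similar bounds for symmetric zero patterns and other linear parameterizations.

## References

[1] C.-T. Lin, "Structural controllability," *IEEE Trans. Autom. Control*, vol. 19, 1974.

[2] J.-P. Corfmat and A. S. Morse, "Structurally controllable and structurally canonical systems," *IEEE Trans. Autom. Control*, vol. 21, 1976.

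[3] B. D. O. Anderson and H.-M. Hong, "Structural controllability and matrix nets," *Int. J. Control*, vol. 35, 1982.

[4] F. Liu and A. S. Morse, "A graphical characterization of structurally controllable linear systems with dependent parameters," arXiv:1707.08243.

[5] A. Rahmani, M. Ji, M. Mesbahi, and M. Egerstedt, "Controllability of multi-agent systems from a graph-theoretic perspective," *SIAM J. Control Optim.*, vol. 48, 2009.

[6] L. Ballotta *et al.*, "Sparsity in control problems: Recent trends and open challenges," arXiv:2610.09787.

[7] R. Kalinowski and M. Pilśniak, "Distinguishing graphs by edge-colourings," *European J. Combin.*, vol. 45, 2015.

[8] S. Sundaram and C. N. Hadjicostis, "Structural controllability and observability of linear systems over finite fields with applications to multi-agent systems," *IEEE Trans. Autom. Control*, vol. 58, 2013.

[9] S. O'Rourke and B. Touri, "On a conjecture of Godsil concerning controllable random graphs," *SIAM J. Control Optim.*, vol. 54, 2016.

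[10] J. Z. Imbrie, "Localization and eigenvalue statistics for the lattice Schrödinger operator with discrete disorder," *Rev. Math. Phys.*, vol. 33, 2021.

[11] S. Parter, "On the eigenvalues and eigenvectors of a class of matrices," *J. Soc. Indust. Appl. Math.*, vol. 8, 1960.

[12] Z. Ji, H. Lin, and H. Yu, "Leaders in multi-agent controllability under consensus algorithm and tree topology," *Systems Control Lett.*, vol. 61, 2012.

[13] J. Pach and M. Sharir, "On the number of incidences between points and curves," *Combin. Probab. Comput.*, vol. 7, 1998.

[14] D. Goldin and J. Raisch, "On the weight controllability of consensus algorithms," in *Proc. European Control Conf.*, 2013.

[15] M. Rosenfeld, "Another approach to non-repetitive colorings of graphs of bounded degree," *Electron. J. Combin.*, vol. 27, 2020.

[16] E. Breuillard, "A strong Tits alternative," arXiv:0804.1395.

[17] J. Tits, "Free subgroups in linear groups," *J. Algebra*, vol. 20, 1972.

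[18] G. Elekes, M. B. Nathanson, and I. Z. Ruzsa, "Convexity and sumsets," *J. Number Theory*, vol. 83, 2000.
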